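\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\tn}{tn}
\DeclareMathOperator{\ct}{ct}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Cheeger constant, width and curvature]{A reverse isoperimetric inequality for the Cheeger constant on surfaces with curvature bounded below}
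\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ftouhi, Lucardesi and Saracco proved that the equilateral triangle has the largest Cheeger constant among planar convex bodies of given minimal width. We show that their inequality holds, with the same constant and the same equality case, for every convex disc of nonnegative Gaussian curvature, and that it improves by an explicit curvature term. Here the minimal width is the length of a shortest double normal. More generally, among convex discs with curvature at least $\kappa\in\R$ and minimal width at least $w$, where $\kappa w^2\le\pi^2/4$, the only maximizer is the equilateral triangle of constant curvature $\kappa$ and height $w$.
\end{abstract}

\maketitle

\section{Introduction}

By a \emph{convex body} we mean a closed topological disc $K$ in a smooth Riemannian surface that is locally geodesically convex. Its boundary may have corners. The usual convex bodies of the Euclidean plane, the hyperbolic plane and the hemisphere are examples, and so is every Riemannian disc whose boundary has nonnegative geodesic curvature. The \emph{Cheeger constant} of $K$ is
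\[
h(K)=\inf\left\{\,\frac{P(E)}{|E|}\,:\,E\subseteq K,\ |E|>0\,\right\},
\]
where $|E|$ is the area of $E$ and $P(E)$ is its perimeter in the ambient surface.

This constant is large on small or thin bodies, so an upper bound requires a constraint on the size. Henrot and Lucardesi~\cite{HL} solved the planar maximization problem under constant width, and asked what happens when only the \emph{minimal width} $w(K)$ is prescribed. Ftouhi, Lucardesi and Saracco~\cite[Thm.~3.1]{FLS} confirmed their conjecture by proving that
\begin{equation}\label{eq:FLS}
w(K)h(K)\le 3+\sqrt{\pi\sqrt3}
\end{equation}
for all convex bodies $K\subset\R^2$, with equality only for equilateral triangles. Bogosel obtained~\eqref{eq:FLS} independently. He has also proved its planar counterparts for the torsional rigidity and the first Dirichlet eigenvalue; see~\cite{Bog} and the references there.

Outside the Euclidean plane, attention has gone to the minimization of the area, that is, to P\'al's theorem~\cite{Pal}, and to constant curvature. The sphere is treated in~\cite{BB,FS}, and ball convex bodies in~\cite{FRS}. In the hyperbolic plane the choice of a notion of width matters. With Lassak's width, the area of a convex body can be arbitrarily small~\cite{BFS}, and hence its Cheeger constant arbitrarily large.

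We use an intrinsic notion. The minimal width of a planar convex body is the length of its shortest \emph{double normal}, a chord that is normal to the boundary at both ends, and we take this as the definition of $w(K)$ on any surface. On Riemannian discs, double normals are called orthogonal geodesic chords or free boundary geodesics. We refer to~\cite{GZ} for their existence, to~\cite{DM} for their relation with min-max widths, and to~\cite{Bea} for bounds on their length in terms of diameter, perimeter and area.

We prove that~\eqref{eq:FLS} is the flat case of a comparison theorem. If the Gaussian curvature $G$ of $K$ is at least $\kappa$, then $h(K)$ is at most the Cheeger constant of the equilateral triangle of curvature $\kappa$ with the same minimal width, and equality is rigid (Theorem~\ref{thm:main}). For $\kappa>0$ we assume that the width is at most $\pi/(2\sqrt\kappa)$, and the theorem fails beyond this value. To our knowledge, the result is new already for convex bodies of the round sphere and of the hyperbolic plane. For $G\ge0$ we obtain the stronger estimate
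\[
w(K)h(K)+\frac{1}{6\pi\, r(K)}\int_K G\,\dist(\,\cdot\,,\partial K)\le 3+\sqrt{\pi\sqrt3},
\]
where $r(K)$ is the inradius (Theorem~\ref{thm:remainder}).

The planar proofs do not carry over. They all show along the way that the triangle minimizes the area of $K$, or of its inner parallel sets, and this is false under the sole assumption $G\ge0$. Indeed, a thin circular cone of slant height $1$ with a rounded tip has minimal width close to $2$ and arbitrarily small area.

Section~\ref{sec:notation} contains the definitions and the known results that we use. In Section~\ref{sec:main} we state and discuss the two theorems. Section~\ref{sec:proofs} is devoted to their proofs.

\section{Notations and definitions}\label{sec:notation}

Let $\Sigma$ be a smooth Riemannian surface with Gaussian curvature $G$ and distance $|xy|$. A set $K\subset\Sigma$ homeomorphic to a closed disc is a \emph{convex body} if it contains the shortest geodesic between any two of its points that are sufficiently close. Only a neighborhood of $K$ matters, so we may assume that $\Sigma$ is complete and diffeomorphic to $\R^2$. We write $\K_\kappa$ for the class of all convex bodies, in all surfaces, with $G\ge\kappa$ on $K$.

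In suitable local coordinates a convex body is the epigraph of a convex function; see~\cite{Ban,CG} for the local theory. In particular, its boundary has one-sided tangents, and the tangent cone at a boundary point is an angle of opening in $(0,\pi]$. The supplement of this opening is the \emph{exterior angle}. The Gauss--Bonnet formula gives
\begin{equation}\label{eq:GB}
\int_K G+\text{(sum of the exterior angles of $K$)}\le2\pi .
\end{equation}

An \emph{outer normal} at $x\in\partial K$ is a unit vector having nonpositive scalar product with the whole tangent cone. A \emph{double normal} is a unit speed geodesic $\gamma:[0,L]\to K$, with $L>0$ and endpoints on $\partial K$, such that $-\gamma'(0)$ and $\gamma'(L)$ are outer normals. The \emph{minimal width} is
\[
w(K)=\inf\{\,L\,:\,\text{$K$ has a double normal of length $L$}\,\}.
\]
It is positive, because limits of outer normals are outer normals and no point has two opposite ones. In $\R^2$ it is the usual minimal width: the length of a double normal is the width in its direction, and a narrowest supporting strip is crossed orthogonally by a chord of $K$.

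We set $d=\dist(\,\cdot\,,\partial K)$ on $K$ and $r=r(K)=\max d$. For a compact set $E$, the \emph{inner and outer parallel sets} are
\[
E_{-t}=\{x\in E:\dist(x,\partial E)\ge t\},\qquad E_{+t}=\{x\in\Sigma:\dist(x,E)\le t\}.
\]
For $K\in\K_\kappa$, the \emph{excess curvature} at depth $t$ is
\[
\omega(t)=\int_{K_{-t}}(G-\kappa)\ge0 .
\]

Let $\M_\kappa$ be the complete simply connected surface of curvature $\kappa$. Let $\sn$ solve $y''+\kappa y=0$ with $y(0)=0$ and $y'(0)=1$, and put
\[
\cs=\sn',\qquad \tn=\frac{\sn}{\cs},\qquad \ct=\frac{\cs}{\sn},\qquad V(t)=\int_0^t\sn .
\]
Then $\cs^2+\kappa\sn^2=1$, and a disc of radius $t$ in $\M_\kappa$ has area $2\pi V(t)$. We shall often integrate the identity
\begin{equation}\label{eq:wronskian}
(A'y-Ay')'=(A''+\kappa A)\,y,\qquad\text{valid whenever }y''+\kappa y=0 .
\end{equation}

A \emph{leg} from an interior point $x$ is a shortest path from $x$ to $\partial K$. At its end, $\partial K$ has a tangent line and is orthogonal to the leg. We write $U(x)$ for the set of initial unit vectors of the legs from $x$. The \emph{slope} of $d$ and the angle $\psi:K\to[0,\pi/2]$ are defined by
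\[
|\nabla d|(x)=\limsup_{K\ni y\to x}\frac{(d(y)-d(x))_+}{|xy|}=\cos\psi(x).
\]
A point is \emph{critical} if the slope vanishes there. We use the following known facts.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} \emph{First variation} (see~\cite[Chs.~3--4]{CS}). At an interior point $x$,
\[
d(\exp_x\xi)=d(x)-\max_{u\in U(x)}\langle u,\xi\rangle+o(|\xi|).
\]
Thus $x$ is critical exactly when $0$ lies in the convex hull of $U(x)$. Boundary points are not critical. At a noncritical point, $2\psi(x)$ is the exterior angle of $K_{-d(x)}$ at $x$. At most countably many points have more than two legs.

\item\label{F2} \emph{Concavity and gradient flow} (\cite[Sects.~1--2 and Thm.~3.3.1]{Pet}, \cite[Ch.~16]{AKP}). Let $K\in\K_\kappa$ and $\kappa r^2<\pi^2/4$. With its intrinsic metric, $K$ is an Alexandrov space of curvature at least $\kappa$, and $f=\sn\circ\, d$ satisfies
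\begin{equation}\label{eq:concave}
(f\circ\gamma)''+\kappa\, f\circ\gamma\le0
\end{equation}
in the sense of distributions along unit speed geodesics $\gamma$ of $K$. So $f$ and $d$ are semiconcave, and their slopes are lower semicontinuous. Every point starts a unique gradient curve of $f$, and these curves form a continuous semiflow $(\Psi_s)_{s\ge0}$ on $K$. A gradient curve has speed $|\nabla f|$, and $f$ has right derivative $|\nabla f|^2$ along it. Inequality~\eqref{eq:concave} also holds along gradient curves parametrized by arc length.

\item\label{F3} \emph{Positive reach}~\cite{Ban}. If the level $\tau\in(0,r)$ of $d$ contains no critical point, then $N=K_{-\tau}$ has positive reach. Hence, for small $s>0$, the set $N_{+s}$ is a $C^{1,1}$ domain that deformation retracts onto $N$, and its boundary moves with unit normal speed.

\item\label{F4} \emph{The Fiala--Hartman inequalities} (\cite{Fia,Har}, \cite[Ch.~4]{SST}). If $E\subset\Sigma$ is a smooth closed disc, not necessarily convex, then
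\[
\frac{d^2}{ds^2}|E_{+s}|\le2\pi-\int_{E_{+s}}G,\qquad \frac{d^2}{ds^2}|E_{-s}|\ge2\pi-\int_{E_{-s}}G
\]
in the sense of distributions, on $(0,\infty)$ and on $(0,r(E))$ respectively.
\end{enumerate}

\section{Statement of main results}\label{sec:main}

Given $\kappa\in\R$ and $w>0$ with $\kappa w^2\le\pi^2/4$, let $T=T_{\kappa,w}$ be the equilateral triangle of height $w$ in $\M_\kappa$. Its altitudes cut it into six right triangles with angle $\pi/3$ at the center. Its inradius $r_0\in(0,w/2)$ is therefore determined by
\[
\tn(w-r_0)=2\tn r_0 .
\]
Let $t_0\in(0,r_0)$ be the unique solution of
\begin{equation}\label{eq:t0}
|T_{-t_0}|=2\pi V(t_0).
\end{equation}

\begin{theorem}[Comparison \& rigidity]\label{thm:main}
Let $\kappa\in\R$ and $w>0$ satisfy $\kappa w^2\le\pi^2/4$. If $K\in\K_\kappa$ and $w(K)\ge w$, then
\[
h(K)\le h(T_{\kappa,w})=\ct t_0 .
\]
The triangle $T_{\kappa,w}$ has minimal width $w$, and equality holds if and only if $K$ is isometric to it.
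\end{theorem}

For $\kappa=0$, equation~\eqref{eq:t0} is that of Kawohl and Lachand-Robert~\cite{KLR}. It reads $(w-3t_0)^2/\sqrt3=\pi t_0^2$, so that $w/t_0=3+\sqrt{\pi\sqrt3}$. The theorem of~\cite{FLS} is thus the case $\kappa=0$, $G\equiv0$.

\begin{remark}
The condition $\kappa w^2\le\pi^2/4$ is void for $\kappa\le0$, and it cannot be relaxed for $\kappa>0$. On the unit sphere, $w(K)$ is the thickness of the narrowest lune containing $K$, namely $\pi$ minus the diameter of the polar body. As in~\cite{FS}, for $w\in(\pi/2,\pi)$ consider the polar of the Reuleaux triangle of width $\pi-w$. It has minimal width $w$ and is strictly contained in the equilateral triangle of minimal width $w$. Its Cheeger constant is at least as large, so the triangle is not the only maximizer, if it is one at all.
\end{remark}

In nonnegative curvature, the deficit in~\eqref{eq:FLS} controls how far $K$ is from being flat. No smallness assumption is needed.

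\begin{theorem}[Curvature remainder]\label{thm:remainder}
For every $K\in\K_0$,
\[
w(K)h(K)\le\frac{w(K)}{r(K)}+\sqrt{\pi\sqrt3}\le3+\sqrt{\pi\sqrt3}-\frac1{6\pi\,r(K)}\int_K G\,d .
\]
\end{theorem}

\begin{remark}
The last term cannot be replaced by a positive multiple of its $q$-th power with $0<q<1$. On the spherical triangles $T_{\kappa,1}$ it is comparable to $\kappa$ as $\kappa\searrow0$. The deficit is $O(\kappa)$, because $t_0$ depends smoothly on $\kappa$ by Lemma~\ref{lem:model} and the implicit function theorem.
\end{remark}

We now outline the argument. A planar convex body with $2r<w$ contains its incircle together with three caps whose tips are at distance $w-r$ from the incenter. This is the classical route to P\'al's theorem, and Bogosel applied it to the Cheeger constant~\cite[Sects.~2--3]{Bog}. In variable curvature we have neither supporting lines nor such an inclusion.

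In their place we use the gradient flow of the distance from the boundary, which goes back to Sharafutdinov~\cite{Sha}. A min-max argument produces three gradient curves of length at least $w-r$ (Lemma~\ref{lem:curves}). A gradient curve can be longer than $r$ only by running through corners of the inner parallel sets, and corners create area (Lemma~\ref{lem:area}). Excess curvature destroys some of this area, but it also shortens the boundary of the natural competitor for $h(K)$. The second effect prevails, except when the inscribed ball is already a good enough competitor (Lemma~\ref{lem:cheeger}).

\section{Proofs of statements}\label{sec:proofs}

We fix $\kappa$, $w$, $T$, $r_0$ and $t_0$ as in Section~\ref{sec:main}. Section~\ref{sec:model} deals with the model surface. Sections~\ref{sec:curves} and~\ref{sec:inner} contain the estimates on a general body, and the last two subsections prove the theorems.

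\subsection{The model triangle}\label{sec:model}

For $\rho\in(0,w/2]$ set $b=\sn\rho/\sn(w-\rho)\in(0,1]$ and $m=\sqrt{1-b^2}$. Define $\phi_\rho:[0,\rho]\to[0,\pi/2)$ and $\alpha_\rho$ by
\[
\cs\tau\,\sin\phi_\rho(\tau)=m,\qquad \alpha_\rho=\phi_\rho(\rho).
\]
The substitution $\sn\tau=b\sn u$, with $u\in[0,w-\rho]$, gives $\cs^2\tau-m^2=b^2\cs^2u>0$ and $\sec\phi_\rho\,d\tau=du$. So $\phi_\rho$ is well defined, and
\begin{equation}\label{eq:phi}
\int_0^\rho\sec\phi_\rho\,d\tau=w-\rho,\qquad \cos\alpha_\rho=\frac{\tn\rho}{\tn(w-\rho)} .
\end{equation}
In particular, $\alpha_\rho$ is strictly decreasing in $\rho$, with $\alpha_{r_0}=\pi/3$ and $\alpha_{w/2}=0$.

Put $D(\psi)=\tan\psi-\psi$ and, for $0\le t\le\rho$,
\[
F(\rho,t)=\int_t^\rho\sn(\tau-t)\,\bigl[\,2\pi+6D(\phi_\rho(\tau))\,\bigr]\,d\tau .
\]
We shall also need the nonnegative and nondecreasing weight
\begin{equation}\label{eq:mu}
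\mu(\tau)=\sn\bigl((\tau-t)_+\bigr)\sin\phi_\rho(\tau)=m\cs t\,(\tn\tau-\tn t)_+,\qquad\tau\in[0,\rho].
\end{equation}

\begin{lemma}\label{lem:model}
We have $w(T)=w$, $|T_{-t}|=F(r_0,t)$ for $t\in[0,r_0]$, and $h(T)\ge\ct t_0$.
\end{lemma}

\begin{proof}
For $\kappa>0$, the triangle $T$ lies in an octant. Hence, for every $\kappa$, no segment is perpendicular to two sides at interior points of both, and each vertex is at distance $w$ from the opposite side. A double normal must then join a vertex to the opposite side, so it has length at least $w$. The altitudes are double normals, and thus $w(T)=w$.

On each of the six right triangles we use Fermi coordinates along the side of $T$, in which the metric is $d\tau^2+\cs^2\tau\,dx^2$. By Clairaut's relation, the hypotenuse meets the lines $x=\text{const}$ at the angle $\phi=\phi_{r_0}(\tau)$. If $A(\tau)=|T_{-\tau}|$, the perimeter $L=-A'$ of $T_{-\tau}$ is therefore
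\[
L(\tau)=6\cs\tau\int_\tau^{r_0}\frac{\tan\phi}{\cs},\qquad\text{whence}\qquad A''=6\tan\phi+\kappa L\tn\tau .
\]
The Gauss--Bonnet formula for $T_{-\tau}$ reads $\kappa A+\kappa L\tn\tau+6\phi=2\pi$. Thus $A''+\kappa A=2\pi+6D(\phi)$, with $A(r_0)=A'(r_0)=0$. Integrating~\eqref{eq:wronskian} with $y=\sn(\tau-t)$ gives $A(t)=F(r_0,t)$.

For the last claim we follow the classical proof of Bonnesen's inequality by inner parallels. By approximating a competitor, selecting its best component and filling the holes, we may restrict to smooth closed discs $E\subset T$. Let $u=\min\{t_0,r(E)\}$. We apply~\eqref{eq:wronskian} to $s\mapsto|E_{-s}|$ and $y=\sn(u-s)$ on $(0,u)$. By~\ref{F4},
\[
P(E)\sn u-|E|\cs u\ge2\pi V(u)-|E_{-u}| .
\]
The right-hand side is nonnegative, since either $|E_{-u}|=0$, or $u=t_0$ and $E_{-u}\subset T_{-t_0}$. Hence $P(E)/|E|\ge\ct u\ge\ct t_0$.
\end{proof}

For $\kappa=0$, the next lemma is~\cite[Lem.~3.1]{Bog}.

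\begin{lemma}\label{lem:monotone}
For $t\in[0,r_0]$, the function $F(\,\cdot\,,t)$ is strictly increasing on $[r_0,w/2]$. Consequently, $4t_0<w$.
\end{lemma}

\begin{proof}
Let $\rho\in(r_0,w/2)$ and $\alpha=\alpha_\rho<\pi/3$. As a function of $\tau$, the derivative $\partial_\rho\sec\phi_\rho$ is a constant multiple of $k(\tau)=\sec^3\phi_\rho(\tau)/\cs^2\tau$. By~\eqref{eq:phi}, its integral over $[0,\rho]$ is $-(1+\sec\alpha)$. Moreover, $\partial_\rho D(\phi_\rho)=\sin\phi_\rho\,\partial_\rho\sec\phi_\rho$. It follows that
\begin{equation}\label{eq:dF}
\frac16\,\partial_\rho F=\sn(\rho-t)\Bigl(\frac\pi3+\tan\alpha-\alpha\Bigr)-(1+\sec\alpha)\,\frac{\int_0^\rho\mu k\,d\tau}{\int_0^\rho k\,d\tau}.
\end{equation}
Set $y=\tn\tau$ and $Y=\tn\rho$. Then $\cos^2\phi_\rho=b^2-\kappa m^2y^2$ and $k\,d\tau=(b^2-\kappa m^2y^2)^{-3/2}dy$, so
\[
\int_0^\rho k\,d\tau=\frac{Y}{b^2\cos\alpha},\qquad\int_0^\rho y\,k\,d\tau=\frac{Y^2}{b\cos\alpha\,(b+\cos\alpha)} .
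\]
By~\eqref{eq:mu} we have $\mu(\tau)\le\mu(\rho)\,y/Y$. Since $b\le1$, we get
\[
\frac{\int_0^\rho\mu k\,d\tau}{\int_0^\rho k\,d\tau}\le\mu(\rho)\,\frac{b}{b+\cos\alpha}\le\sn(\rho-t)\,\frac{\sin\alpha}{1+\cos\alpha}.
\]
The term subtracted in~\eqref{eq:dF} is thus at most $\sn(\rho-t)\tan\alpha$, and
\[
\partial_\rho F\ge\sn(\rho-t)\,(2\pi-6\alpha)>0 .
\]
Finally, $2\pi V(w/2-t_0)=F(w/2,t_0)>F(r_0,t_0)=2\pi V(t_0)$, which gives $4t_0<w$.
\end{proof}

\subsection{Three long gradient curves}\label{sec:curves}

Here and in Section~\ref{sec:inner} we assume that
\begin{equation}\label{eq:standing}
K\in\K_\kappa\qquad\text{and}\qquad 2r<w\le w(K).
\end{equation}

\begin{lemma}\label{lem:center}
The function $d$ has exactly one critical point $p$. All gradient curves reach it within a bounded time, and $K_{-\tau}$ is contractible for $\tau\in[0,r]$. There are three legs from $p$ that divide the full angle into angles $\theta_1,\theta_2,\theta_3<\pi$, and
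\begin{equation}\label{eq:nearp}
\limsup\psi(y)\le\theta_i/2\qquad\text{as $y\to p$, $y\ne p$, within the $i$-th closed angle.}
\end{equation}
\end{lemma}

\begin{proof}
Let $p$ be any critical point, for instance a maximum point of $d$. Two opposite legs from $p$ would form a double normal of length at most $2r<w$. So, by Carath\'eodory's theorem, $0$ is interior to the convex hull of three vectors of $U(p)$. These determine three angles $\theta_i<\pi$. For $y$ in the $i$-th angle, \ref{F1} and the semiconcavity of $d$ give
\[
|py|\cos(\theta_i/2)-o(|py|)\le d(p)-d(y)\le|\nabla d|(y)\,|py|+O(|py|^2),
\]
which proves~\eqref{eq:nearp}.

Thus the slope is bounded away from zero in a punctured neighborhood of each critical point. By lower semicontinuity and compactness, the critical set is finite and the slope is bounded away from zero on its complement. Hence, for some $s_*$, the continuous map $\Psi_{s_*}$ sends $K$ onto the critical set. As $K$ is connected, this set is a single point. The flow preserves each $K_{-\tau}$ and contracts it to that point.
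\end{proof}

Traversed backwards, the three legs are gradient curves, and $\psi=0$ on them except at $p$. By uniqueness, they meet only at $p$. We label their endpoints $q_1,q_2,q_3$ in the positive order along $\partial K$. The legs cut $K$ into three closed sectors. Let $S_i$ be the sector not containing $q_i$, let $\theta_i$ be its angle at $p$, and let $\Gamma_i=S_i\cap\partial K$.

Each $S_i$ is a convex body with right angles at the ends of $\Gamma_i$. A gradient curve starting in $S_i$ stays there, because it follows a leg as soon as it meets one.

Next we express the absence of short double normals in topological terms, using a discrete version of Birkhoff's curve shortening (compare~\cite{GZ}). We identify $\partial K$ with $\R/\Z$ through normalized arc length. Fix $n$ so large that $2w/\sqrt n$ is below the convexity radius of $\Sigma$ near $K$ and below the scale of local convexity of $K,S_1,S_2,S_3$. For $\x=(x_0,\dots,x_n)\in\partial K\times K^{n-1}\times\partial K$, set
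\[
\En(\x)=n\sum_{j=1}^n|x_{j-1}x_j|^2,\qquad\vartheta(\x)=x_n-x_0\in\R/\Z .
\]
For $0<a<w$ the set $X_a=\{\En\le a^2\}$ is compact, and $|x_{j-1}x_j|<w/\sqrt n$ on it.

\begin{lemma}\label{lem:lift}
For $0<a<w$, there is a continuous function $\Phi:X_a\to\R$ that equals $\vartheta$ modulo $\Z$ and vanishes on $\{\En=0\}$.
\end{lemma}

\begin{proof}
Call a continuous map $R:X_a\to X_a$ a \emph{shortening} if it has two properties:
\begin{itemize}
\item $\En(R\x)<\En(\x)$ whenever $R\x\ne\x$;
\item $\vartheta\circ R-\vartheta$ lifts to a continuous real function that vanishes on $\{\En=0\}$.
\end{itemize}
Compositions of shortenings are shortenings. We claim that every $\z\in X_a$ with $\En(\z)>0$ is moved by some shortening.

Suppose that some $z_j$, with $0<j<n$, is not the midpoint of $z_{j-1}$ and $z_{j+1}$. Then we take the map that replaces $x_j$ by the midpoint of $x_{j-1}$ and $x_{j+1}$.

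Otherwise, the $z_j$ are equally spaced along a geodesic $\gamma$ of $K$ of length $\sqrt{\En(\z)}<w$. This is not a double normal, so we may assume that $-\gamma'(0)$ is not an outer normal. Let $e_-,e_+$ be the positively oriented one-sided unit tangents of $\partial K$ at $z_0$. The angles that $\gamma'(0)$ makes with $e_+$ and with $-e_-$ add up to at most $\pi$, and one of them exceeds $\pi/2$. Hence $\langle\gamma'(0),e_+\rangle$ and $\langle\gamma'(0),e_-\rangle$ are nonzero and have the same sign. Every tangent to $\partial K$ near $z_0$ is close to $e_+$ or to $e_-$. Therefore, sliding $x_0$ along $\partial K$ in the direction given by this sign strictly decreases $|x_0x_1|$, for all $\x$ near $\z$. We slide by an amount given by a small bump function centered at $\z$. This proves the claim.

Choose $\eps>0$ so small that $\vartheta$ has a representative in $(-1/4,1/4)$ on $\{\En<\eps\}$. By compactness, there are finitely many shortenings such that each point of $X_a\cap\{\En\ge\eps\}$ is moved by at least one of them. Their composition decreases $\En$ on this set strictly, hence by a definite amount. So some iterate $R$ of the composition maps $X_a$ into $\{\En<\eps\}$. Both $\vartheta\circ R$ and $\vartheta\circ R-\vartheta$ now have lifts vanishing on $\{\En=0\}$, and we let $\Phi$ be their difference.
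\end{proof}

For $v\in\partial K$, let $\sigma_v:[0,r]\to K$ be the gradient curve from $v$ to $p$, parametrized so that $d(\sigma_v(\tau))=\tau$. Its speed is $1/|\nabla d|$, so its length is
\[
\lambda(v)=\int_0^r\sec\psi(\sigma_v(\tau))\,d\tau .
\]

\begin{lemma}\label{lem:curves}
There are points $v_i\in\Gamma_i$, $i=1,2,3$, such that the functions $\psi_i=\psi\circ\sigma_{v_i}$ on $[0,r)$ have the following properties.
\begin{enumerate}[label=\upshape(\roman*)]
\item The function $\tau\mapsto\cs\tau\sin\psi_i(\tau)$ is nondecreasing.
\item $\int_0^r\sec\psi_i\,d\tau\ge w-r$.
\item For each $\tau\in[0,r)$, the points $\sigma_{v_i}(\tau)$ with $\psi_i(\tau)>0$ are distinct.
\item $\alpha_r\le\psi_i(r^-)\le\theta_i/2$. In particular, $r\ge r_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: monotonicity and continuity.} Along a gradient curve parametrized by arc length, $f$ has right derivative $|\nabla f|\ge0$. By~\eqref{eq:concave}, the quantity
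\[
|\nabla f|^2+\kappa f^2=1-\cs^2(d)\sin^2\psi
\]
is nonincreasing along the curve. This gives (i) for any choice of the $v_i$.

It also shows that the functions $s\mapsto f(\Psi_s(v))$, whose derivatives are $|\nabla f|^2$, are uniformly semiconcave on $[0,s_*]$. If $v^k\to v$, these functions converge uniformly, so their derivatives converge almost everywhere. Hence the arc length $\int_0^s|\nabla f|(\Psi_u(v))\,du$ is continuous in $(s,v)$. It follows that $\lambda$ is continuous, and that the constant speed parametrization of $\sigma_v$ depends continuously on $v$.

We choose $v_i$ to be a maximum point of $\lambda$ on $\Gamma_i$. Property (iii) holds because two sectors meet only along a leg, where $\psi$ vanishes except at $p$.

\emph{Step 2: a family of short curves.} Suppose that (ii) fails, say for $i=1$. Then $a=r+\lambda(v_1)<w$, and Lemma~\ref{lem:lift} provides a function $\Phi$ on $X_a$. For $v\in\Gamma_1$, consider the curve that goes from $q_1$ to $p$ along the leg and then from $p$ to $v$ along $\sigma_v$. Dividing it into $n$ arcs of equal length gives a point $\x(v)\in X_a$, which depends continuously on $v$. Let $g_i$ be the normalized length of $\Gamma_i$, so that $g_1+g_2+g_3=1$. Moving $v$ from $q_2$ to $q_3$, we find
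\begin{equation}\label{eq:winding}
\Phi(\x(q_3))-\Phi(\x(q_2))=g_1 .
\end{equation}

\emph{Step 3: the ends of the family.} Let $Y$ be the connected component of the compact set $X_a\cap(\Gamma_3\times S_3^{n-1}\times\Gamma_3)$ that contains $\x(q_2)$. Let $\z$ minimize $\En$ on $Y$, and suppose that $\En(\z)>0$. Sliding an intermediate point towards the midpoint of its neighbors cannot decrease $\En$. So the $z_j$ are equally spaced along a geodesic of $S_3$ of length at most $a$.

By minimality, at each endpoint this geodesic makes an angle of at least $\pi/2$ with every direction along $\Gamma_3$. At an interior point of $\Gamma_3$, both angles must then equal $\pi/2$. At an end of $\Gamma_3$, where $S_3$ has a right angle, the geodesic must be tangent to the leg. In either case it is normal to $\partial K$. We have found a double normal shorter than $w$, which is impossible. Hence $\En(\z)=0$.

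On $Y$, the signed normalized length of the subarc of $\Gamma_3$ from $x_0$ to $x_n$ is a continuous lift of $\vartheta$. It agrees with $\Phi$ at $\z$, and therefore on all of $Y$. Thus $\Phi(\x(q_2))=g_3$. The same argument in $S_2$ gives $\Phi(\x(q_3))=-g_2$. Now~\eqref{eq:winding} yields $g_1+g_2+g_3=0$, a contradiction. This proves (ii).

\emph{Step 4: proof of (iv).} If $\psi_i(r^-)<\alpha_r$, then (i) gives $\psi_i<\phi_r$ on $[0,r)$, against (ii) and~\eqref{eq:phi}. The upper bound is~\eqref{eq:nearp}. Since some $\theta_i$ is at most $2\pi/3$, we obtain $\alpha_r\le\pi/3$, that is, $r\ge r_0$.
\end{proof}

\subsection{Inner parallel sets}\label{sec:inner}

For smooth boundaries, the corner terms $D(\psi)$ below are classical~\cite{Fia,Har}. We derive them directly, since $\partial K$ need not be smooth.

\begin{lemma}\label{lem:area}
Under~\eqref{eq:standing}, for all $t\in[0,r)$,
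\[
|K_{-t}|\ge F(r,t)-\omega(t)\,V(r-t).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a differential inequality.} Let $A(\tau)=|K_{-\tau}|$. We claim that, in the sense of distributions on $(0,r)$,
\begin{equation}\label{eq:ODE}
A''+\kappa A\ge2\pi-\omega+2\sum_{i=1}^3D(\psi_i).
\end{equation}
By the coarea formula, $A$ is absolutely continuous and $A'(\tau)=-P(K_{-\tau})$ almost everywhere. Semiconcavity gives $\Delta d\le C$ in the interior of $K$. Testing with $\chi\circ d$, where $0\le\chi\in C_c^\infty(0,r)$, yields $A''\ge CA'$. So $A''$ is a measure with nonnegative singular part, and $A$ has a second order Taylor expansion almost everywhere.

It thus suffices to check~\eqref{eq:ODE} at a level $\tau$ where this expansion exists, where $A'(\tau)=-P(K_{-\tau})$, and where no point has more than two legs. Let $N=K_{-\tau}$. By~\ref{F3} and Lemma~\ref{lem:center}, $N_{+s}$ is a $C^{1,1}$ disc for small $s>0$. The first variation of length and the Gauss--Bonnet formula give $\frac{d}{ds}P(N_{+s})=2\pi-\int_{N_{+s}}G$. Also, $\lim_{s\to0}P(N_{+s})\ge P(N)$ by lower semicontinuity. Therefore
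\[
|N_{+\eps}|\ge A(\tau)-\eps A'(\tau)+\frac{\eps^2}{2}\bigl(2\pi-\kappa A(\tau)-\omega(\tau)\bigr)+o(\eps^2).
\]

The set $K_{-(\tau-\eps)}$ contains $N_{+\eps}$, and it contains more near each corner. Let $x=\sigma_{v_i}(\tau)$ with $\psi_i=\psi_i(\tau)>0$. Then $U(x)$ consists of two vectors $u,u'$ at angle $2\psi_i$. Dilate normal coordinates at $x$ by $1/\eps$. By~\ref{F1}, the sets $N$ and $K_{-(\tau-\eps)}$ converge locally to $W_0$ and $W_1$, where
\[
W_c=\{\xi:\langle u,\xi\rangle\le c,\ \langle u',\xi\rangle\le c\}.
\]
The part of $W_1$ at distance greater than $1$ from $W_0$ is a kite of area $\tan\psi_i$ minus a circular sector of area $\psi_i$. By Lemma~\ref{lem:curves}(iii), these contributions add up:
\[
A(\tau-\eps)\ge|N_{+\eps}|+\eps^2\sum_{i=1}^3D(\psi_i(\tau))+o(\eps^2).
\]
Comparing second order terms proves~\eqref{eq:ODE}.

\emph{Step 2: integration.} Let $t>0$; the case $t=0$ follows by continuity. We use~\eqref{eq:wronskian} with $y=\sn(\tau-t)$. Since $A(r)=0$, $A'\le0$, and $\omega(\tau)\le\omega(t)$ for $\tau\ge t$, we obtain
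\begin{equation}\label{eq:integrated}
A(t)\ge\int_t^r\sn(\tau-t)\Bigl[2\pi+2\sum_{i=1}^3D(\psi_i)\Bigr]d\tau-\omega(t)V(r-t).
\end{equation}

\emph{Step 3: comparison with the model.} As a function of $\sec\psi$, the quantity $D(\psi)$ has derivative $\sin\psi$, so it is convex. Hence
\[
D(\psi_i)-D(\phi_r)\ge\sin\phi_r\,(\sec\psi_i-\sec\phi_r).
\]
By Lemma~\ref{lem:curves}(i), there is $\tau_i\in[0,r]$ such that $\psi_i\le\phi_r$ before $\tau_i$ and $\psi_i\ge\phi_r$ after $\tau_i$. Let $\mu$ be the weight~\eqref{eq:mu} with $\rho=r$. Since $\mu$ is nondecreasing,
\begin{align*}
\int_t^r\sn(\tau-t)\bigl[D(\psi_i)-D(\phi_r)\bigr]d\tau
&\ge\int_0^r\mu\,(\sec\psi_i-\sec\phi_r)\,d\tau\\
&\ge\mu(\tau_i)\int_0^r(\sec\psi_i-\sec\phi_r)\,d\tau\ge0 .
\end{align*}
The last inequality follows from Lemma~\ref{lem:curves}(ii) and~\eqref{eq:phi}. Inserting this into~\eqref{eq:integrated} completes the proof.
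\end{proof}

\begin{remark}
Let $K\subset\M_\kappa$ be a convex body with $w(K)\ge w$. Then $\omega=0$, and we get $|K_{-t}|\ge|T_{-t}|$ for $t\in[0,r_0)$. If $2r<w$, this follows from Lemmas~\ref{lem:area} and~\ref{lem:monotone}. Otherwise $K_{-t}$ contains a disc of area $F(w/2,t)$, and Lemma~\ref{lem:monotone} suffices. In particular, with the present notion of width, P\'al's inequality holds for all convex bodies of the hyperbolic plane.
\end{remark}

For any $K\in\K_\kappa$, the Bishop--Gromov inequality applied to the balls around an incenter gives
\begin{equation}\label{eq:ball}
h(K)\le\frac{\sn\rho}{V(\rho)}=\ct\frac\rho2\qquad\text{whenever }0<\rho\le r\text{ and }\kappa\rho^2\le\frac{\pi^2}4 .
\end{equation}
This allows us to remove the curvature term of Lemma~\ref{lem:area}.

\begin{lemma}\label{lem:cheeger}
Assume~\eqref{eq:standing}, and let $t\in(0,r)$ satisfy $F(r,t)\ge2\pi V(t)$. Then $h(K)\le\ct t$. If the first inequality is strict, so is the second.
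\end{lemma}

\begin{proof}
If $r>2t$, then~\eqref{eq:ball} gives $h(K)<\ct t$. Suppose that $r\le2t$. Then $V(r-t)\le V(t)$, and Lemma~\ref{lem:area} implies
\begin{equation}\label{eq:gain}
(2\pi-\omega(t))V(t)-|K_{-t}|\le2\pi V(t)-F(r,t).
\end{equation}

Let $\eps\in(0,t)$. The set $K_{-t}$ is connected by Lemma~\ref{lem:center}. The complement of $K_{-(t-\eps)}$ in $\Sigma$ is connected too, since legs join its points in $K$ to $\partial K$. Filling the holes of a small smooth connected neighborhood of $K_{-t}$, we thus find a smooth closed disc $E$ with $K_{-t}\subset E\subset K_{-(t-\eps)}$.

For $s<t-\eps$ we have $K_{-t}\subset E_{+s}\subset K$. So, by~\ref{F4}, the function $B(s)=|E_{+s}|$ satisfies $B''+\kappa B\le2\pi-\omega(t)$. Moreover, $B'(s)=P(E_{+s})\ge h(K)B(s)$ almost everywhere. Using~\eqref{eq:wronskian} with $y=\sn s$, we find that for almost every $s<t-\eps$,
\[
\bigl(h(K)\sn s-\cs s\bigr)B(s)\le B'(s)\sn s-B(s)\cs s\le(2\pi-\omega(t))V(s)-|K_{-t}| .
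\]
Here $0<|K_{-t}|\le B(s)\le|K|$. Letting $\eps\to0$ and $s\to t$, both claims follow from~\eqref{eq:gain}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Under~\eqref{eq:standing}, if $r=r_0$, then $K$ is isometric to $T$.
\end{lemma}

\begin{proof}
Since $\alpha_r=\pi/3$, Lemma~\ref{lem:curves}(iv) gives $\theta_i=2\pi/3$ and $\psi_i(r^-)=\alpha_r$ for all $i$. Then (i) yields $\psi_i\le\phi_r$, and (ii) forces equality on $(0,r)$. By lower semicontinuity of the slope, equality also holds at $0$. So $v_1,v_2,v_3$ are three distinct corners with the same exterior angle $2\phi_r(0)$ as those of $T$. Comparing~\eqref{eq:GB} with the Gauss--Bonnet formula for $T$, and using Lemma~\ref{lem:area} with $t=0$, we obtain
\begin{equation}\label{eq:two}
\omega(0)\le\kappa\,(|T|-|K|),\qquad |T|-|K|\le\omega(0)V(r).
\end{equation}

Identify the tangent plane at $p$ with that of $\M_\kappa$ at the center $o$ of $T$, so that the directions $u_1,u_2,u_3$ of the three legs point to the midpoints of the sides. Consider a geodesic of $K$ leaving $p$ with unit velocity $e$. By~\ref{F1}, \eqref{eq:concave} and Sturm comparison,
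\[
0\le f(\exp_p(se))\le\sn r\cs s-\cs r\sn s\,\max_j\langle u_j,e\rangle
\]
as long as $\kappa s^2<\pi^2$. The right-hand side changes sign when $\exp_o(se)$ leaves $T$. So the geodesic cannot be continued in $K$ beyond that time, and it ends on $\partial K$ if it lasts until then.

Let $\Omega$ be the set of points $\exp_o\xi$ such that $s\mapsto\exp_p(s\xi)$, $s\in[0,1]$, is a shortest path in $K$. We have shown that $\Omega$ is a closed subset of $T$. The map $\Pi=\exp_p\circ\exp_o^{-1}$ sends $\Omega$ onto $K$, and its Jacobian is at most $1$ there by Bishop's comparison. Hence
\[
|K|\le|\Omega|\le|T| .
\]

If $\kappa\le0$, the first inequality in~\eqref{eq:two} now gives $\omega(0)=0$. If $\kappa>0$, the two inequalities give $\omega(0)\le\kappa V(r)\,\omega(0)$, and again $\omega(0)=0$ because $\kappa V(r)=1-\cs r<1$. Thus $G\equiv\kappa$ on $K$ and, by~\eqref{eq:two}, $|K|=|T|$.

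It follows that $\Omega=T$ and that $\Pi$ is a local isometry. It is injective in the interior of $T$, since a proper initial part of a shortest path is the only shortest path between its endpoints. It also sends $\partial T$ into $\partial K$. So $\Pi$ is an isometry between the interiors, and hence between $T$ and $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $K\in\K_\kappa$ with $w(K)\ge w$. If $2r\ge w$, then~\eqref{eq:ball} and Lemma~\ref{lem:monotone} give
\[
h(K)\le\ct(w/4)<\ct t_0 .
\]
If $2r<w$, then $r\ge r_0$ by Lemma~\ref{lem:curves}. Lemmas~\ref{lem:model} and~\ref{lem:monotone} yield
\[
F(r,t_0)\ge F(r_0,t_0)=|T_{-t_0}|=2\pi V(t_0),
\]
with strict inequality unless $r=r_0$. By Lemma~\ref{lem:cheeger}, $h(K)\le\ct t_0$. Equality requires $r=r_0$, and then $K$ is isometric to $T$ by Lemma~\ref{lem:rigid}. Finally, Lemma~\ref{lem:model} shows that $T$ is admissible and that $h(T)\ge\ct t_0$. Therefore $h(T)=\ct t_0$.\qed

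\subsection{Proof of Theorem~\ref{thm:remainder}}

Let $\kappa=0$, so that $r_0=w/3$. By Lemma~\ref{lem:curves}, every finite $w\le w(K)$ satisfies $w\le3r$. Hence $w(K)\le3r$, and we take $w=w(K)$.

\emph{Step 1: the first inequality.} If $w\le2r$, then~\eqref{eq:ball} gives $wh(K)\le2w/r\le w/r+2$, and $2<\sqrt{\pi\sqrt3}$. If $w>2r$, define $t\in(0,r)$ by
\[
\frac1t=\frac1r+\frac{\sqrt{\pi\sqrt3}}{w}.
\]
The function $\phi_r$ is constant, and $F(r,0)\ge|T|=w^2/\sqrt3$ by Lemma~\ref{lem:monotone}. Therefore
\[
F(r,t)=\Bigl(1-\frac tr\Bigr)^2F(r,0)\ge\Bigl(1-\frac tr\Bigr)^2\frac{w^2}{\sqrt3}=\pi t^2=2\pi V(t),
\]
and Lemma~\ref{lem:cheeger} gives $h(K)\le1/t$.

\emph{Step 2: the second inequality.} Rescale so that $r=1$, and put $\eps=3-w\ge0$. We must show that $\int_KG\,d\le6\pi\eps$. For $\eps\ge1/3$ this follows from~\eqref{eq:GB}, since $d\le1$.

Let $\eps<1/3$ and $\ell=w-1=2-\eps$, so that $\cos\alpha_r=1/\ell$. By Lemma~\ref{lem:curves}, each $\theta_i$ is at least $2\alpha_r$ and each $\psi_i$ is nondecreasing. Hence
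\[
\psi_i\le\frac{\theta_i}2\le\beta:=\pi-2\alpha_r\in\Bigl[\frac\pi3,\frac\pi2\Bigr),\qquad\sec\beta-1=\frac{2}{\ell^2-2}.
\]
By convexity, $\sec\psi_i-1\le(\sec\beta-1)\psi_i/\beta$. Integrating and using Lemma~\ref{lem:curves}(ii), we get
\[
\int_0^1\psi_i\,d\tau\ge\frac\pi3\cdot\frac{(\ell-1)(\ell^2-2)}2\ge\frac\pi3(1-\eps)(1-2\eps)\ge\frac\pi3(1-3\eps).
\]
Since $d$ is concave, the contractible set $K_{-\tau}$ is a convex body for every $\tau<1$. So~\eqref{eq:GB} and Lemma~\ref{lem:curves}(iii) give $\omega(\tau)\le2\pi-2\sum_i\psi_i(\tau)$. We conclude that
\[
\int_KG\,d=\int_0^1\omega(\tau)\,d\tau\le2\pi-2\pi(1-3\eps)=6\pi\eps,
\]
as required.\qed

\end{document}
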